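# The Sample Complexity of Projection-Free Stochastic Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic bi-level problems with a strongly convex inner level can be solved by linear minimization over the outer constraint set. The SBFW algorithm of Akhtar, Bedi, Thomdapu and Rajawat does so with $\tilde O(\epsilon^{-3})$ samples for convex objectives and $\tilde O(\epsilon^{-4})$ samples for non-convex ones. We determine the sample complexity of both problems in terms of the accuracy $\epsilon$ and the inner condition number $\kappa$. For non-convex objectives it is $\Theta(\kappa^{7}\epsilon^{-3})$ with mean-square smooth samples, and $\Theta(\kappa^{13/2}\epsilon^{-3})$ when each inner sample is smooth and convex. For convex objectives it lies between $\Omega(\kappa^6\epsilon^{-2})$ and $O(\kappa^6\epsilon^{-2}\log^2\kappa)$. The upper bounds use $O(\kappa^3\epsilon^{-2})$ linear minimizations in the non-convex case and $O(\kappa^3\epsilon^{-1})$ in the convex case. The lower bounds hold on a Euclidean ball of unit diameter, against randomized streaming algorithms that may use projections and full sample Hessians.

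## I. Introduction

This paper concerns the nested problem

$$
(\mathcal P)\qquad \min_{x\in\mathcal X} Q(x):=F(x,y^\star(x)),\qquad y^\star(x):=\arg\min_{y\in\mathbb R^n}G(x,y).
$$

The set $\mathcal X\subset\mathbb R^m$ is convex and compact, $G(x,\cdot)$ is $\mu$-strongly convex, and $F,G$ are observed through samples. We normalize the other regularity constants to one and write $\kappa=1/\mu$.

When projecting onto $\mathcal X$ is expensive, one uses a linear minimization oracle (LMO) instead. Akhtar et al. [1, Theorem 1] gave the first guarantee of this kind for $(\mathcal P)$. Their method needs $\tilde O(\epsilon^{-3})$ samples and LMO calls to reach suboptimality $\epsilon$ for convex $Q$, and $\tilde O(\epsilon^{-4})$ to reach Frank-Wolfe gap $\epsilon$ in general.

Single-level results suggest that both exponents can be reduced. They say nothing about the price of the inner problem, which appears as a large power of $\kappa$. This leads to the question studied here:

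*How many samples does $(\mathcal P)$ require as a function of both $\epsilon$ and $\kappa$, and can a projection-free method attain that number?*

**Table I.** Bounds for smooth samples. Stationarity is measured without squaring. In the first three rows, the dependence on all parameters other than $\epsilon$ is suppressed.

| Reference | Problem | Objective | Samples | LMO calls |
|---|---|---|---|---|
| SBFW [1] | bi-level | convex, non-convex | $\tilde O(\epsilon^{-3})$, $\tilde O(\epsilon^{-4})$ | $O(\epsilon^{-3})$, $O(\epsilon^{-4})$ |
| PMVR [11] | compositional | convex, non-convex | $O(\epsilon^{-2})$, $O(\epsilon^{-3})$ | $O(\epsilon^{-1})$, $O(\epsilon^{-2})$ |
| SPABA [5] | unconstrained bi-level | non-convex | $O(\epsilon^{-3})$ | n/a |
| Ying et al. [6] | unconstrained bi-level | non-convex | $O(\kappa^7\epsilon^{-3})$, warm start | n/a |
| **This work** | bi-level | convex | $O(\kappa^6\epsilon^{-2}\log^2\kappa)$, $\Omega(\kappa^6\epsilon^{-2})$ | $O(\kappa^3\epsilon^{-1})$ |
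| **This work** | bi-level | non-convex | $\Theta(\kappa^7\epsilon^{-3})$ | $O(\kappa^3\epsilon^{-2})$ |
| **This work** | bi-level, convex inner samples | non-convex | $\Theta(\kappa^{13/2}\epsilon^{-3})$ | $O(\kappa^3\epsilon^{-2})$ |

### A. Motivating Example

**Data reweighting.** A training example with features $a$, label $b$ and descriptor $c$ receives the weight $(1+e^{-\langle x,c\rangle})^{-1}$, where $x$ lies in an $\ell_1$ ball. The inner sample is

$$
g(x,y;\xi)=\frac{\log(1+e^{-b\langle a,y\rangle})}{1+e^{-\langle x,c\rangle}}+\frac\mu2\|y\|^2,
$$

and the outer sample is a logistic validation loss. With bounded data, our assumptions hold after rescaling. The ridge parameter $\mu$ is usually small, so the power of $\kappa$ matters. Each inner sample is convex in $y$, and we show that this property lowers the worst-case non-convex complexity by a factor of order $\sqrt\kappa$.

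### B. Related Work

**Bi-level optimization** with a strongly convex inner problem was analyzed in [2]. For unconstrained non-convex problems, variance reduction gives the rate $\epsilon^{-3}$ [3], [5]. The best dependence on $\kappa$ we know of for streaming samples is the $O(\kappa^7\epsilon^{-3})$ bound of [6], which comes without a matching lower bound in $\kappa$. For finite sums of $N$ terms with strongly convex inner components, [7] obtains $\tilde O(N+\sqrt N\kappa^{7/2}\epsilon^{-2})$. That paper already uses co-coercivity to save a factor $\sqrt\kappa$, through a different algorithm.

**Projection-free algorithms** for deterministic bi-level problems appear in [8], [9]. The sample exponents $\epsilon^{-2}$ and $\epsilon^{-3}$ are known for single-level [10] and compositional [11] problems. Our algorithms combine known components:

- the auxiliary linear-system variable of [4], clipped as in [5], [6];
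- recursive momentum [21];
- conditional gradient sliding [12];
- multilevel Monte Carlo corrections, as in [23], [24].

Controlling the norm of a recursive estimator directly, as our analysis does, goes back to [22].

**Lower bounds** of order $\epsilon^{-3}$ for mean-square smooth single-level problems are due to [14]. Their hard region grows as $\epsilon\to0$. A lower bound for the Frank-Wolfe gap with a general stochastic gradient oracle is proved in [15], and finite sums with individually smooth terms are treated in [20].

For bi-level problems, [16] proves $\Omega(\kappa^4\epsilon^{-4})$ with noisy Hessian-vector products, and [17]–[19] treat gradient-only oracles. These bounds exceed $\epsilon^{-3}$ and concern weaker oracles than ours.

Our construction borrows hidden chains and soft projection from [13], tail-norm gates and rare informative samples from [14], and the idea of routing a chain through inner variables from [16], [17].

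### C. Contributions

- We prove the lower bounds in Table I (Theorem 2). They hold even when $F$ is noiseless and every inner sample has a Lipschitz gradient and Hessian. The non-convex bound also holds without constraints, so the exponent $7$ in [6] is optimal.
- We match the non-convex lower bounds up to absolute constants with a projection-free method (Theorem 1(ii)). The match holds throughout a range of classes interpolating between $\kappa^{13/2}$ and $\kappa^7$.
- We match the convex lower bound up to a factor $\log^2\kappa$, which does not depend on $\epsilon$ (Theorem 1(i)).

**Notation:** Norms are Euclidean or operator norms, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The symbols $c,C,O,\Omega,\Theta$ involve only absolute constants, except where earlier work is quoted. We write $x^\star$ for a minimizer of $Q$ on $\mathcal X$.

## II. Problem Formulation

Let $F=\mathbb E f(\cdot\,;\xi)$ and $G=\mathbb E g(\cdot\,;\xi)$. One sample $\xi$ contains the data for both levels.

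An algorithm draws independent samples one after another. It may query the current sample at up to $K$ adaptively chosen points $(x,y)$ before drawing the next one. A query returns the values and gradients of $f$ and $g$, and the Hessian of $g$. The algorithm may be randomized.

Our lower bounds hold for every finite $K$, with $\mathcal X$ known and queries unrestricted. Our algorithms use $K=2$, need second derivatives only through matrix-vector products, and access $\mathcal X$ only through the LMO $d\mapsto\arg\min_{s\in\mathcal X}\langle d,s\rangle$.

## III. Algorithm Development

Define the sample residuals

$$
r^y=\nabla_y g,\qquad r^v=\nabla^2_{yy}g\,v-\nabla_y f,\qquad r^x=\nabla_x f-\nabla^2_{xy}g\,v,
$$

and let $R^y,R^v,R^x$ be their means, as functions of $(x,y,v)$. If $R^y=0$ and $R^v=0$, then $R^x=\nabla Q(x)$. We therefore keep the first two residuals small while $x$ moves.

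The parameter $\nu\in[1,\kappa]$ below is defined in Assumption 2, and $\nu=\kappa$ is always valid. Put

$$
L=256\kappa^3,\qquad \bar a=\mu^2/2,\qquad \Pi(v)=v/\max\{1,\mu\|v\|\}.
$$

The map $\Pi$ rescales $v$ into the ball of radius $\kappa$.

### A. Hypergradient Tracking

Given the next point $x_{k+1}$ and parameters $\beta_k,a_k$, a *step* computes

$$
\begin{aligned}
y_{k+1}&=y_k-d^y_k,\qquad v_{k+1}=\Pi(v_k-d_k^v),\\
d^j_{k+1}&=(1-\beta_k)\big(d^j_k-\bar r^j(x_k,y_k,v_k)\big)+\bar r^j(x_{k+1},y_{k+1},v_{k+1}),\quad j\in\{y,v,x\}.
\end{aligned}\tag{1}
$$

The bars denote averages over one fresh batch of size

$$
B_k=\lceil 16\nu\mu/\beta_k+4\beta_k/a_k^2\rceil. \tag{2}
$$

**Algorithm 1: Tracker with accuracy $a\in(0,\bar a]$**

- $\mathrm{Start}(x,a)$. Begin at $(x,y_{\rm in},0)$ with $a_0=2$, and initialize each $d_0^j$ to $r^j$ on one sample. While $a_k>a$, take a step with $x_{k+1}=x$ and $\beta_k=\mu/2$, and set $a_{k+1}=\max\{a,\sqrt{1-\mu/8}\,a_k\}$. Return $d^x$.
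- $\mathrm{Move}(x',\ell)$, where $\ell$ bounds the distance from the current point to $x'$. Go to $x'$ along the segment in $\lceil\kappa\ell/a\rceil$ equal steps, with $a_k=a$ and $\beta_k=a\sqrt{\nu\mu}$. Return $d^x$.

### B. Projection-Free Algorithm for Non-Convex Objectives

Let $\Delta\ge Q(x_{\rm in})-Q(x^\star)$.

**Algorithm 2: Tracked Frank-Wolfe**

1. Set $a=\epsilon/(3L)$, $T=\lceil2\Delta/(a\epsilon)\rceil$, $x_0=x_{\rm in}$ and $d_0=\mathrm{Start}(x_0,a)$.
2. For $t=0,\dots,T-1$, compute $s_t\in\arg\min_{s\in\mathcal X}\langle d_t,s\rangle$, then $x_{t+1}=x_t+a(s_t-x_t)$ and $d_{t+1}=\mathrm{Move}(x_{t+1},a)$.
3. Output $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

### C. Projection-Free Algorithm for Convex Objectives

Tracking along a path of unit length costs about $\sqrt{\nu\kappa}$ times as much as one call to Start. For convex objectives we avoid this factor. We track at a coarser accuracy and correct the bias with occasional accurate calls. Put $J=\lceil\log_4\kappa\rceil$.

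**Algorithm 3: Tracked sliding with multilevel corrections**

Set $x_0=u_0=x_{\rm in}$. In stage $i=0,\dots,\lceil\log_4(16L/\epsilon)\rceil$, set

$$
\eta=2^{-i},\qquad \alpha_j=\min\{\bar a,2^j\eta^2\},\qquad p_j=\min\{1,4^jJ\eta\},
$$

and perform $3\cdot2^i$ iterations of the following form.

1. Set $z_t=(1-\eta)x_t+\eta u_t$.
2. In the first iteration of the stage, set $h_J=\mathrm{Start}(z_t,\alpha_J)$. In later iterations, obtain $h_J$ from this tracker by $\mathrm{Move}(z_t,2\eta)$.
3. Draw independent $\chi_j\sim\mathrm{Bernoulli}(p_j)$ and set
$$d_t=h_J+\sum_{j=0}^{J-1}\frac{\chi_j}{p_j}(h_j-h_{j+1}).$$
For $j<J$, the vector $h_j$ comes from a separate call $\mathrm{Start}(z_t,\alpha_j)$, executed only if it is needed.
4. By Frank-Wolfe steps on a quadratic, find $u_{t+1}\in\mathcal X$ such that
$$\max_{s\in\mathcal X}\langle d_t+2L\eta(u_{t+1}-u_t),u_{t+1}-s\rangle\le L\eta^2.\tag{3}$$
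5. Set $x_{t+1}=(1-\eta)x_t+\eta u_{t+1}$.

The output $\hat x$ is the last iterate $x_{t+1}$.

## IV. Convergence Analysis

**Convergence Criteria:** As in [1], we use expected suboptimality when $Q$ is convex. Otherwise we use the expectation of the Frank-Wolfe gap

$$
\mathcal G(x)=\max_{s\in\mathcal X}\langle\nabla Q(x),x-s\rangle .
$$

**Assumption 1.**

(i) The diameter of $\mathcal X$ is at most $1$. We are given $x_{\rm in}\in\mathcal X$ and $y_{\rm in}$ with $\|\nabla_yG(x_{\rm in},y_{\rm in})\|\le1$.

(ii) The functions $f,F$ are $C^1$ and $g,G$ are $C^2$. Each $\Psi\in\{\nabla f,\nabla_yg,\nabla^2_{xy}g,\nabla^2_{yy}g\}$ is unbiased for the corresponding derivative of $F$ or $G$, and

$$\|\Psi(x,y;\xi)-\Psi(x',y';\xi)\|_{L^2}\le\|(x,y)-(x',y')\|.$$

(iii) The variances of $\nabla f$ and $\nabla_yg$ are at most $1$. So are $\|\nabla_yF\|$, $\mathbb E\|\nabla^2_{xy}g\|^2$ and $\mathbb E\|\nabla^2_{yy}g\|^2$.

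(iv) Each $G(x,\cdot)$ is $\mu$-strongly convex, and $\kappa=1/\mu\ge2$.

Other values of the constants reduce to these by rescaling $(x,y)$, $f$ and $g$. In [1] the Lipschitz conditions are displayed for the mean functions. The proof there also invokes a mean-square Lipschitz bound from [3], which rests on regularity of the samples. Part (ii) makes such regularity explicit.

**Assumption 2.** For some $\nu\in[1,\kappa]$ and all $x,y,y'$,

$$
\mathbb E\|\nabla_yg(x,y;\xi)-\nabla_yg(x,y';\xi)\|^2\le\nu\langle\nabla_yG(x,y)-\nabla_yG(x,y'),y-y'\rangle .
$$

Assumption 1 implies this with $\nu=\kappa$, so it is no additional restriction. If every $g(x,\cdot\,;\xi)$ is convex with a $1$-Lipschitz gradient, co-coercivity gives it with $\nu=1$.

### A. Upper Bounds

Both assumptions are in force in this subsection. The first lemma gives the accuracy and cost of tracking.

**Lemma 1.** *Let the points supplied to Algorithm 1 be chosen adaptively in $\mathcal X$, with deterministic bounds $\ell$. Every vector $d$ returned at a point $x$ satisfies $\|d-\nabla Q(x)\|_{L^2}\le La$. Start uses $O(a^{-2})$ samples, and Move uses $O(\sqrt{\nu\kappa}\,\ell a^{-2}+a^{-1})$ samples.*

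**Corollary 1.** *In a stage of Algorithm 3 with parameter $\eta$,*

$$
\mathbb E\|d_t-\nabla Q(z_t)\|^2\le10L^2\eta^3,\qquad \mathbb E\langle\nabla Q(z_t)-d_t,u_t-x^\star\rangle\le L\eta^2 .
$$

*The stage uses $O(J^2\eta^{-4}+J\kappa^4\eta^{-1}+\kappa^5)$ samples in expectation.*

Both statements are proved in Appendix D. They give the first main result.

**Theorem 1 (Upper bounds).** *Let $0<\epsilon\le1$.*

*(i) (Convex.) If $Q$ is convex on $\mathcal X$, Algorithm 3 returns $\hat x\in\mathcal X$ with $\mathbb EQ(\hat x)-Q(x^\star)\le\epsilon$. It uses $O(\kappa^3\epsilon^{-1})$ LMO calls and, in expectation, $O(\kappa^6\epsilon^{-2}\log^2\kappa)$ samples.*

*(ii) (Non-convex.) If $\epsilon\le\Delta$, Algorithm 2 returns $\hat x\in\mathcal X$ with $\mathbb E\,\mathcal G(\hat x)\le\epsilon$. It uses $O(\kappa^3\Delta\epsilon^{-2})$ LMO calls and $O(\sqrt\nu\,\kappa^{13/2}\Delta\epsilon^{-3})$ samples.*

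The proof is in Appendix A. Compared with [1, Theorem 1], each part saves a factor $\epsilon^{-1}$ in samples and $\epsilon^{-2}$ in LMO calls. Unlike SBFW, the algorithms use large batches, which can be averaged as they arrive.

### B. Lower Bounds

The hard instances are chains of $T$ links. Link $i$ has two secrets: a descent direction $\theta_i$ and a key $b_i$. The oracle shows the direction only at inner points very close to the scaled key. The exact inner solution is such a point, so $Q$ has no flat spot there. An algorithm, however, must first estimate the key from a signal of size about $\epsilon/\kappa^3$ in unit noise.

The notation of this subsection is independent of Section III.

**Parameters.** The absolute constants $A,c_0,c_1,c_2,C_0,\gamma_0,\kappa_0$ are fixed in Appendix E. Let $\kappa\ge\kappa_0$, and take an integer $T\ge1$ and numbers $\lambda,\gamma$ with

$$
\sqrt{\kappa/\nu}\le\lambda\le4\kappa,\qquad 0<\gamma\le\gamma_0,\qquad\gamma\lambda T\le1. \tag{4}
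$$

Set $\rho=C_0\mu\gamma$, $\tau=\rho/\lambda$ and $\delta=2\mu\rho\lambda/c_1$. For large $\kappa_0$,

$$
\rho\le\gamma/33,\qquad \tau\sqrt T\le\rho\sqrt T\le1,\qquad\delta\le1/2. \tag{5}
$$

The variables are $x$ and $y=(u,z,w)$, with $x,u,z\in(\mathbb R^k)^T$ and $w\in\mathbb R^T$. Let $\mathcal X=\{\|x\|\le1/2\}$ and $(x_{\rm in},y_{\rm in})=0$. The secrets are unit vectors $\theta_i,b_i\in\{\pm k^{-1/2}\}^k$.

Fix two nondecreasing $C^\infty$ functions $\phi$ and $\Gamma$:

- $\phi$ is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty]$, and $\bar\phi=1-\phi$;
- $\Gamma$ is $0$ on $(-\infty,1/2]$, is constant on $[4,\infty)$, and has $\Gamma'\ge1$ on $[1,3]$.

**The chain.** Let $V(u)=\sqrt{1+\|u\|^2}$ and $\pi=\nabla V$. Define

$$
q=\pi(u/\lambda),\quad s_i=16\langle\theta_i,q_i\rangle,\quad p_i=(s_i-\tau)_+,\quad r_i=\Big(\sum_{j\ge i}p_j^2\Big)^{1/2},
$$

with $s_0=p_0=r_0=\infty$. The vector $s=(s_1,\dots,s_T)$ has norm at most $16$. Put

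$$
\omega_i=\phi(p_{i-1})\bar\phi(r_i),\quad H_1=\sum_{i=1}^T\Gamma(r_i),\quad H_2=\sum_{i=1}^T\omega_is_i,\quad H=-AH_1-H_2,
$$

$$
\mathcal H(u)=\lambda\big[\tfrac1{16}H(s)+\tfrac12V(u/\lambda)\big].
$$

**The two levels.** With $\sigma_i=\lambda s_i/16$, let

$$
\zeta_i=\phi(2s_{i-1})\,\bar\phi(\|z\|^2/\lambda^2),\qquad
W_i=\gamma\sigma_i\,\bar\phi\Big(\frac{w_i^2+\|z_i-\rho b_i\|^2}{\sigma_i^2+\rho^2/16}\Big),
$$

$$
f=F=c_0\Big[\gamma\lambda\big(\tfrac12V(u/\lambda)-\tfrac A{16}H_1\big)-\sum_i\omega_i\,w_i\bar\phi(w_i^2)\Big], \tag{6}
$$

$$
G=\mu\Big[\|u\|^2+\sum_i\|z_i-\rho\zeta_ib_i\|^2+\sum_i(w_i-W_i)^2\Big]-\tfrac12\langle x,u\rangle . \tag{7}
$$

**The samples.** A sample consists of $\iota\sim\mathrm{Bernoulli}(\lambda^{-2})$ and vectors $\xi_1,\dots,\xi_T\in\{\pm k^{-1/2}\}^k$. All entries are independent, and $\mathbb E\xi_i=\delta b_i$. Define

$$
N_\xi=\lambda\sum_i\zeta_i\langle\xi_i,z_i\rangle,\qquad\mathcal V=\lambda^2[V(u/\lambda)+V(z/\lambda)],
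$$

$$
G_0=\mu\Big[\|y\|^2+\rho^2\sum_i\zeta_i^2+\sum_i(W_i^2-2w_iW_i)\Big]-\tfrac12\langle x,u\rangle,
$$

$$
g=G_0-c_2\lambda^{-2}\mathcal V+\iota\,(c_2\mathcal V-c_1N_\xi). \tag{8}
$$

Expanding (7) gives $G=G_0-2\mu\rho\lambda^{-1}N_b=\mathbb Eg$. The terms in $\mathcal V$ have total mean zero and serve to make the samples convex when $\lambda^2\ge\kappa$.

The next three lemmas are proved in Appendix E.

**Lemma 2.** *If $s_T(u)\le\tau$, then $\|\nabla\mathcal H(u)\|\ge1/8$ and $\langle\nabla\mathcal H(u),u\rangle\ge-2\lambda\|\nabla\mathcal H(u)\|$.*

**Lemma 3.** *Every instance (6)–(8) satisfies Assumptions 1 and 2. Every sample $g$ has a $1$-Lipschitz gradient and Hessian, and is $\mu$-strongly convex in $y$ if $\lambda^2\ge\kappa$. Moreover, on all of $\mathbb R^m$,*

$$
Q(x)=c_0\gamma\,\mathcal H(\kappa x/4),\qquad Q(0)-\inf Q\le\gamma\lambda T .
$$

**Lemma 4.** *There is an absolute constant $c>0$ such that the following holds for every $K$ and all sufficiently large $k$. If an algorithm draws at most $cT\kappa^4\gamma^{-2}$ samples in expectation on every instance, then on some instance its output $\hat x\in\mathbb R^m$ satisfies $|s_T(\kappa\hat x/4)|<\tau$ with probability at least $1/2$.*

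**Theorem 2 (Lower bounds).** *There are absolute constants $c,\epsilon_0,\kappa_1>0$ such that the following holds for all $\kappa\ge\kappa_1$, $0<\epsilon\le\epsilon_0$, $\nu\in[1,\kappa]$ and $K<\infty$, in sufficiently high dimension. Consider the instances satisfying Assumptions 1 and 2.*

*(i) (Convex.) An algorithm that guarantees $\mathbb EQ(\hat x)-Q(x^\star)\le\epsilon$ with $\hat x\in\mathcal X$ whenever $Q$ is convex on $\mathcal X$ draws at least $c\kappa^6\epsilon^{-2}$ samples in expectation on some such instance.*

*(ii) (Non-convex.) Let $\epsilon\le\Delta\le1$. An algorithm that guarantees $\mathbb E\,\mathcal G(\hat x)\le\epsilon$ with $\hat x\in\mathcal X$ whenever $Q(x_{\rm in})-Q(x^\star)\le\Delta$ draws at least $c\sqrt\nu\,\kappa^{13/2}\Delta\epsilon^{-3}$ samples in expectation on some such instance.*

*In (i), and in (ii) with $\nu=1$, all inner samples of the hard instances are $\mu$-strongly convex.*

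The proof is in Appendix B. Taking $\nu=\kappa$ and $\nu=1$ in Theorems 1 and 2 gives the last two rows of Table I.

*Remark:* Each link costs about $\kappa^6\epsilon^{-2}$ samples and has length about $\lambda/\kappa$ in $x$. General samples permit $\lambda=1$, while our convex samples use $\lambda=\sqrt\kappa$. A convex objective uses a single link.

## V. Conclusion

For non-convex stochastic bi-level problems with smooth samples, a projection-free method attains the minimax sample complexity in $\epsilon$, $\kappa$, $\nu$ and $\Delta$ over the range of Theorem 2. For convex objectives, the dependence on $\epsilon$ and the exponent of $\kappa$ are determined, and a factor $\log^2\kappa$ remains open. The lower bounds are high-dimensional and do not cover algorithms that store and revisit old samples.

## Appendix A: Proof of Theorem 1

All iterates are convex combinations of feasible points. By Lemma 6, $\nabla Q$ is $L$-Lipschitz.

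### 1) Proof of Statement (i) (Convex case)

Write $e_t=\nabla Q(z_t)-d_t$. Since $x_{t+1}-z_t=\eta(u_{t+1}-u_t)$, smoothness and convexity give

$$
Q(x_{t+1})\le(1-\eta)Q(x_t)+\eta Q(x^\star)+\eta\langle d_t+e_t,u_{t+1}-x^\star\rangle+\tfrac{L\eta^2}2\|u_{t+1}-u_t\|^2 .
$$

Taking $s=x^\star$ in (3) yields

$$
\eta\langle d_t,u_{t+1}-x^\star\rangle\le L\eta^3+L\eta^2\big(\|u_t-x^\star\|^2-\|u_{t+1}-x^\star\|^2-\|u_{t+1}-u_t\|^2\big).
$$

Young's inequality gives

$$
\eta\langle e_t,u_{t+1}-u_t\rangle-\tfrac{L\eta^2}2\|u_{t+1}-u_t\|^2\le\|e_t\|^2/(2L).
$$

Let $P_t=\mathbb E[Q(x_t)-Q(x^\star)+L\eta^2\|u_t-x^\star\|^2]$. Combining these inequalities with $\|u_t-x^\star\|\le1$ and Corollary 1,

$$
P_{t+1}\le(1-\eta)P_t+2L\eta^3+\eta\,\mathbb E\langle e_t,u_t-x^\star\rangle+\frac{\mathbb E\|e_t\|^2}{2L}\le(1-\eta)P_t+8L\eta^3 .
$$

We claim that stage $i$ ends with $P\le16L4^{-i}$. This holds for $i=0$, where $\eta=1$. Halving $\eta$ does not increase $P$. By induction, stage $i$ therefore ends with

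$$
P\le(64e^{-3}+8)L4^{-i}\le16L4^{-i}.
$$

In the last stage this is at most $\epsilon$, and $\eta^{-2}\le64L/\epsilon$.

By Lemma 5(b), an iteration uses $O(\eta^{-1})$ LMO calls. A stage thus uses $O(\eta^{-2})$, and the total is $O(L/\epsilon)$. Summing the sample bound of Corollary 1 over the stages gives

$$
O\big(J^2\kappa^6\epsilon^{-2}+J\kappa^{11/2}\epsilon^{-1/2}+\kappa^5\log(\kappa/\epsilon)\big)=O(J^2\kappa^6\epsilon^{-2}).\qquad\blacksquare
$$

### 2) Proof of Statement (ii) (Non-convex case)

Let $\hat s_t$ attain $\mathcal G(x_t)$. Since $\langle d_t,s_t-\hat s_t\rangle\le0$ and $\|s_t-\hat s_t\|\le1$,

$$
\langle\nabla Q(x_t),s_t-x_t\rangle\le-\mathcal G(x_t)+\|\nabla Q(x_t)-d_t\| .
$$

Smoothness and Lemma 1 give

$$
a\,\mathbb E\,\mathcal G(x_t)\le\mathbb E[Q(x_t)-Q(x_{t+1})]+\tfrac32La^2.
$$

Averaging over $t$ yields $\mathbb E\,\mathcal G(\hat x)\le\Delta/(aT)+\frac32La\le\epsilon$.

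There are $T=O(\kappa^3\Delta\epsilon^{-2})$ LMO calls. By Lemma 1 and $\epsilon\le\Delta$, the number of samples is

$$
O(a^{-2}+T\sqrt{\nu\kappa}/a)=O(\sqrt{\nu\kappa}\,\kappa^6\Delta\epsilon^{-3}).\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 2

In both parts take $\gamma=512\epsilon/(c_0\kappa)$, which is at most $\gamma_0$ for small $\epsilon_0$. We show that every feasible $x$ with $|s_T(\kappa x/4)|<\tau$ has error at least $4\epsilon$. By Lemma 4, expected error at most $\epsilon$ then requires $\Omega(T\kappa^6\epsilon^{-2})$ samples.

### 1) Proof of Statement (i) (Convex case)

Take $T=1$ and $\lambda=4\kappa$. Then (4) holds for small $\epsilon_0$, and $\lambda^2\ge\kappa$.

For $x\in\mathcal X$ and $u=\kappa x/4$, we have $u/\lambda=x/16$ and $|s_1|\le1/2$. Hence $H_1=0$ and $\omega_1=1$, and Lemma 3 gives

$$
Q(x)=2048\,\epsilon\,\big[\tfrac12V(x/16)-\langle\theta_1,\pi(x/16)\rangle\big].
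$$

Since $\|\pi(x/16)\|\le1/32$ and $3/32<1/2$, Lemma 8 shows that $Q$ is convex on $\mathcal X$.

At $x=\theta_1/2$ the bracket is at most $\frac12+\frac1{4096}-\frac1{33}$. When $|s_1|<\tau\le1/33$, it is at least $\frac12-\frac1{528}$. The difference exceeds $1/40$, so the error exceeds $4\epsilon$. $\blacksquare$

### 2) Proof of Statement (ii) (Non-convex case)

Take $\lambda=\sqrt{\kappa/\nu}$ and $T=\lfloor\Delta/(\gamma\lambda)\rfloor$. For large $\kappa_1$, we have $\gamma\lambda\le\epsilon\le\Delta$ and $\lambda\le\kappa/32$. Thus (4) holds, the initial gap is at most $\Delta$, and $T=\Omega(\sqrt{\nu\kappa}\,\Delta/\epsilon)$.

If $u=\kappa x/4$ has $s_T\le\tau$, Lemmas 2 and 3 give

$$
\mathcal G(x)=\tfrac12\|\nabla Q(x)\|+\langle\nabla Q(x),x\rangle\ge c_0\gamma\Big(\frac\kappa8-2\lambda\Big)\|\nabla\mathcal H(u)\|\ge\frac{c_0\gamma\kappa}{128}=4\epsilon .\qquad\blacksquare
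$$

The same lemmas give $\|\nabla Q(x)\|\ge16\epsilon$ at every such $x\in\mathbb R^m$. The bound in (ii) therefore also holds for the unconstrained goal $\mathbb E\|\nabla Q(\hat x)\|\le\epsilon$.

# Supplementary Material

## Appendix C: Preliminaries

### A. Existing Results

Put $\hat v(x,y)=[\nabla^2_{yy}G(x,y)]^{-1}\nabla_yF(x,y)$ and $S(x,y)=R^x(x,y,\hat v(x,y))$.

**Lemma 5.** *(a) ([2, Lemmas 2.1 and 2.2].) Under Assumption 1, $y^\star$ is $\kappa$-Lipschitz and $\nabla Q(x)=S(x,y^\star(x))$.*

*(b) ([12, Theorem 2.2(c)].) Let $\mathcal X$ have diameter at most $1$, and let $u\in\mathcal X$ and $b,\varepsilon>0$. Frank-Wolfe with exact line search, applied to $\langle d,\cdot\rangle+\frac b2\|\cdot-u\|^2$, finds $u^+\in\mathcal X$ with $\max_{s\in\mathcal X}\langle d+b(u^+-u),u^+-s\rangle\le\varepsilon$ in $O(1+b/\varepsilon)$ LMO calls.*

### B. General Inequalities

**Lemma 6.** *For $\|v\|\le\kappa$, the residuals $r^v,r^x$ have standard deviation at most $2\kappa$. In $L^2$, they are $2\kappa$-Lipschitz in $(x,y)$ and $1$-Lipschitz in $v$. Moreover, $\|\hat v\|\le\kappa$, the map $S$ is $4\kappa^2$-Lipschitz, and $\nabla Q$ is $8\kappa^3$-Lipschitz.*

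**Proof:** The bounds on the residuals and on $\|\hat v\|$ follow directly from Assumption 1 and $\kappa+1\le2\kappa$. If $\hat v'=\hat v(x',y')$, then

$$
\|\hat v(x,y)-\hat v'\|\le\kappa\|R^v(x,y,\hat v')-R^v(x',y',\hat v')\|\le2\kappa^2\|(x,y)-(x',y')\| .
$$

Hence $S$ has Lipschitz constant at most $2\kappa+2\kappa^2\le4\kappa^2$. Lemma 5(a) gives the last claim. $\blacksquare$

The next lemma bounds the step $w_k$ of a tracked variable together with the error $e_k$ of its residual estimate.

**Lemma 7.** *Let $w_k,e_k,\delta_k$ be adapted square-integrable vectors, let $m_{k+1}$ be martingale differences, and let $H_k$ be adapted symmetric matrices with $\mu I\preceq H_k\preceq I$. Let $\mu/2\ge\beta_0\ge\beta_1\ge\dots>0$ and $A_k>0$ be deterministic, with $A_{k+1}^2\ge(1-\beta_k/4)A_k^2$. Write*

$$
E_k=\mathbb E\|e_k\|^2,\quad U_k=\mathbb E\|w_k\|^2,\quad Z_k=\mathbb E\langle w_k,H_kw_k\rangle,\quad M_k=\mathbb E\|m_{k+1}\|^2 .
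$$

*Suppose that $E_0+U_0\le16A_0^2$, that $\mathbb E\|\delta_k\|^2\le\mu^2A_k^2$, and that*

$$
e_{k+1}=(1-\beta_k)e_k+m_{k+1},\qquad\|w_{k+1}\|\le\|(I-H_k)w_k+\delta_k+\beta_ke_k-m_{k+1}\|, \tag{9}
$$

$$
M_k\le\tfrac14\kappa\beta_kZ_k+\beta_kA_k^2 . \tag{10}
$$

*Then $E_k\le16A_k^2$ and $U_k\le16A_k^2$ for all $k$.*

**Proof:** Since $(I-H_k)^2\preceq(1-\mu)(I-H_k)$, Young's inequality gives, for any $w,b$,

$$
\|(I-H_k)w+b\|^2\le\frac{\|(I-H_k)w\|^2}{1-\mu}+\frac{\|b\|^2}\mu\le\langle w,(I-H_k)w\rangle+\kappa\|b\|^2 .
$$

Let $\varrho_k=\kappa\beta_k\le1/2$. Cross terms with $m_{k+1}$ have mean zero, so (9) implies

$$
E_{k+1}\le(1-\beta_k)E_k+M_k,\qquad U_{k+1}\le U_k-Z_k+2\mu A_k^2+2\varrho_k\beta_kE_k+M_k. \tag{11}
$$

Set $\Phi_k=E_k+\varrho_kU_k$. Using $\varrho_{k+1}\le\varrho_k$, then (10), then $Z_k\ge\mu U_k$,

$$
\Phi_{k+1}\le(1-\beta_k/2)E_k+\varrho_kU_k-\tfrac58\varrho_kZ_k+\tfrac72\beta_kA_k^2\le(1-\beta_k/2)\Phi_k+4\beta_kA_k^2 .
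$$

If $\Phi_k\le16A_k^2$, this is at most $16(1-\beta_k/4)A_k^2\le16A_{k+1}^2$. Induction gives the bound on $E_k$.

Substituting that bound and (10) into (11) yields

$$
U_{k+1}\le(1-\tfrac78\mu)U_k+\tfrac{21}2\mu A_k^2.
$$

If $U_k\le16A_k^2$, this is at most $16(1-\mu/8)A_k^2\le16A_{k+1}^2$. $\blacksquare$

**Lemma 8.** *At any point, let $q=\pi$, $\alpha=1/V=\sqrt{1-\|q\|^2}$ and $M=\nabla^2V$. Then $M=\alpha(I-qq^\top)$, and for every direction $e$,*

$$
\|Me\|^2\le\langle e,Me\rangle,\qquad\|D^2\pi[e,e]\|\le3\|q\|\langle e,Me\rangle .
$$

*The first three derivatives of $\pi$ are bounded by an absolute constant.*

**Proof:** Differentiation gives the formula for $M=D\pi$, and $D\alpha[e]=-\alpha^2\langle q,e\rangle$. All derivatives of $\pi$ are therefore fixed polynomial expressions in $\alpha$ and $q$, and so are bounded. In particular,

$$
D^2\pi[e,e]=-2\alpha\langle q,e\rangle Me-\alpha\langle e,Me\rangle q .
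$$

The eigenvalues of $M$ lie in $[\alpha^3,\alpha]$. Hence $\|Me\|^2\le\alpha\langle e,Me\rangle$ and $\|e\|^2\le\alpha^{-3}\langle e,Me\rangle$. It follows that $\alpha\|e\|\|Me\|\le\langle e,Me\rangle$, which gives the claim. $\blacksquare$

## Appendix D: Proofs for the Upper Bounds

### A. Proof of Lemma 1

Let the filtration at time $k$ contain everything generated before the batch of step $k$ is drawn. It determines $(x_{k+1},y_{k+1},v_{k+1})$. The deterministic sequences $\beta_k,a_k$ satisfy the conditions placed on $\beta_k,A_k$ in Lemma 7. Also $\|x_{k+1}-x_k\|\le\mu a_k$ and $\|v_k\|\le\kappa$.

For any of the three residuals, let $e_k=d_k-R_k$, where the subscript indicates evaluation at state $k$. By (1), $e_{k+1}=(1-\beta_k)e_k+m_{k+1}$ with the martingale difference

$$
m_{k+1}=\beta_k(\bar r_{k+1}-R_{k+1})+(1-\beta_k)\big[(\bar r_{k+1}-\bar r_k)-(R_{k+1}-R_k)\big].
$$

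Suppose that the residual has standard deviation at most $A_k/a_k$, and that

$$
\mathbb E\|r_{k+1}-r_k\|^2\le2\nu Z_k+2\mu^2A_k^2. \tag{12}
$$

Then the batch size (2) gives

$$
M_k\le\frac2{B_k}\Big(\frac{\beta_k^2A_k^2}{a_k^2}+2\nu Z_k+2\mu^2A_k^2\Big)\le\tfrac14\kappa\beta_kZ_k+\beta_kA_k^2,
$$

which is (10). We now treat the residuals in turn. In each case the condition on the standard deviation follows from Assumption 1(iii) or Lemma 6.

*Residual $r^y$.* Take $A_k=a_k$, $w_k=y_{k+1}-y_k=-d_k^y$, and

$$H_k=\int_0^1\nabla^2_{yy}G(x_k,y_k+tw_k)\,dt.$$

Then $R_{k+1}-R_k=H_kw_k-\delta_k$, where $\delta_k$ comes from changing $x$ and has norm at most $\mu a_k$. The identity $w_{k+1}=w_k-(R_{k+1}-R_k)-(e_{k+1}-e_k)$ gives (9).

Changing first $y$ and then $x$, Assumptions 2 and 1(ii) give (12). Since $\|\nabla_yG(x,y_{\rm in})\|\le2$ on $\mathcal X$, we have $E_0+U_0\le6$. Lemma 7 yields

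$$
\|e_k^y\|_{L^2},\ \|d^y_k\|_{L^2}\le4a_k,\qquad\mathbb E\|(x_{k+1},y_{k+1})-(x_k,y_k)\|^2\le17a_k^2. \tag{13}
$$

*Residual $r^v$.* Take $A_k=9\kappa^2a_k$, $w_k=v_{k+1}-v_k$ and $H_k=\nabla^2_{yy}G(x_k,y_k)$. Again $R_{k+1}-R_k=H_kw_k-\delta_k$, where now $\delta_k$ comes from changing $(x,y)$. Lemma 6 and (13) give

$$\mathbb E\|\delta_k\|^2\le68\kappa^2a_k^2\le\mu^2A_k^2,$$

and the same bound holds for the corresponding change in the sample residual.

Nonexpansiveness of $\Pi$ gives $\|w_{k+1}\|\le\|w_k-(d^v_{k+1}-d^v_k)\|$, which is (9). Letting $y'\to y$ along a direction $w$ in Assumption 2, Fatou's lemma gives

$$\mathbb E\|\nabla^2_{yy}g\,w\|^2\le\nu\langle w,\nabla^2_{yy}G\,w\rangle.$$

This proves (12). Finally, $E_0+U_0\le3$. Lemma 7 yields

$$
\|e_k^v\|_{L^2},\ \|v_{k+1}-v_k\|_{L^2}\le36\kappa^2a_k. \tag{14}
$$

*Residual $r^x$.* Take $A_k=37\kappa^3a_k$. By Lemma 6, (13) and (14),

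$$
\mathbb E\|r_{k+1}-r_k\|^2\le2(1296\kappa^4+68\kappa^2)a_k^2\le2\mu^2A_k^2 .
$$

So (12) holds with $0$ in place of $Z_k$, and $E_{k+1}\le(1-\beta_k)E_k+\beta_kA_k^2$. Since $E_0\le1$, induction gives $E_k\le16A_k^2$. Thus $\|e^x_k\|_{L^2}\le148\kappa^3a_k$.

*Accuracy.* Whenever a vector is returned, $a_k=a$. Strong convexity and (13) give

$$\|y_k-y^\star(x_k)\|_{L^2}\le\kappa\|R_k^y\|_{L^2}\le8\kappa a.$$

The map $v\mapsto\Pi(v-R^v(x_k,y_k,v))$ is a $(1-\mu)$-contraction with fixed point $\hat v(x_k,y_k)$. It moves $v_k$ by at most $\|v_{k+1}-v_k\|+\|e_k^v\|$. By (14), therefore, $\|v_k-\hat v(x_k,y_k)\|_{L^2}\le72\kappa^3a$. Lemmas 5(a) and 6 now give

$$
\|d_k^x-\nabla Q(x_k)\|_{L^2}\le148\kappa^3a+72\kappa^3a+4\kappa^2\cdot8\kappa a\le La .
$$

*Cost.* Start takes $O(\kappa\log(2/a))$ steps with $B_k\le33\nu+2\mu/a_k^2$. The second terms form a geometric series with sum $O(a^{-2})$. The first terms also sum to $O(a^{-2})$, because $\nu\kappa\log(2/a)\le2\kappa^2/a\le a^{-2}$.

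Move takes at most $1+\kappa\ell/a$ steps, each with $B_k\le21\sqrt{\nu\mu}/a$. $\blacksquare$

### B. Proof of Corollary 1

Within a stage, $\|z_{t+1}-z_t\|\le\|z_{t+1}-x_{t+1}\|+\|x_{t+1}-z_t\|\le2\eta$. The calls to Move are therefore valid.

For the analysis, generate every $h_j$ before drawing the coins. This does not change the distribution of the iterates. Lemma 1 gives $\|h_j-\nabla Q(z_t)\|_{L^2}\le2^jL\eta^2$, and

$$
d_t-h_0=\sum_{j<J}(\chi_j/p_j-1)(h_j-h_{j+1}).
$$

Conditionally on everything preceding the coins, the summands are independent and centered. The bound on the inner product follows from the estimate for $h_0$. Since $1/p_j-1\le1/(4^jJ\eta)$,

$$
\mathbb E\|d_t-\nabla Q(z_t)\|^2\le L^2\eta^4+\sum_{j<J}\frac{9\cdot4^jL^2\eta^4}{4^jJ\eta}\le10L^2\eta^3 .
$$

For the cost, note that $\alpha_j^{-2}\le4\kappa^4+4^{-j}\eta^{-4}$ and $4^J\ge\kappa\ge\nu$. The stage's tracker uses

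$$O(\kappa\alpha_J^{-2}+\eta^{-1}\alpha_J^{-1})=O(\kappa^5+\eta^{-4})$$

samples. The corrections use, in expectation,

$$
O\Big(\eta^{-1}\sum_{j<J}p_j\alpha_j^{-2}\Big)=O(J\kappa^4\eta^{-1}+J^2\eta^{-4}).\qquad\blacksquare
$$

## Appendix E: Proofs for the Lower Bounds

Two observations are used throughout.

First, as a function of $s$, the quantity $r_i^2$ has a $2$-Lipschitz gradient of norm $2r_i$. The functions $\Gamma$ and $\phi$ are constant near $0$ and near infinity. Hence $\Gamma(r_i)$ and $\omega_i$ are bounded and have bounded Lipschitz gradients, with absolute constants.

Second, $\omega_i$ and $\phi(2s_{i-1})$ vanish near any point with $s_{i-1}<1/2$. Since $\|s\|\le16$, at most $1025$ indices $i$ have $s_{i-1}\ge1/2$. Sums containing these factors therefore have at most $1025$ nonzero terms locally.

In particular, on the ball $\|s\|\le16$ we have $|H_2|,\|\nabla H_2\|\le C_1$ for an absolute constant $C_1\ge1$. Fix $A=8C_1$. The remaining constants are chosen in the order $c_0,c_2,c_1,C_0,\gamma_0,\kappa_0$.

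### A. Proof of Lemma 2

We first show, for the gradient with respect to $s$, that

$$
\|\nabla H\|\ge1,\qquad\langle\nabla H,s\rangle\ge-8\|\nabla H\|. \tag{15}
$$

We have $\partial_jH_1=p_j\sum_{i\le j}\Gamma'(r_i)/r_i\ge0$, where terms with $r_i\le1/2$ are zero. This derivative vanishes unless $p_j>0$ and $r_j<4$. The restriction of $s$ to those coordinates has norm at most $4+\tau\sqrt T\le5$. Thus

$$\langle\nabla H_1,s\rangle\le5\|\nabla H_1\|.$$

*Case 1: some $r_i$ lies in $[1,3]$.* Then $\|\nabla H_1\|\ge\Gamma'(r_i)\ge1$, so $\|\nabla H\|\ge7C_1\|\nabla H_1\|$. Also

$$\langle\nabla H,s\rangle\ge-(5A+16C_1)\|\nabla H_1\|=-56C_1\|\nabla H_1\|.$$

These give (15).

*Case 2: no $r_i$ lies in $[1,3]$.* Since $r_T=0$, there is a first $i\ge1$ with $r_i<1$. Then $r_{i-1}>3$, and so $p_{i-1}>2$. Hence $\omega_i=1$ near $s$.

Every other $\omega_j$ vanishes near $s$, because $r_j>3$ for $j<i$ and $p_{j-1}<1$ for $j>i$. Thus $\nabla H=-A\nabla H_1-e_i$, where $e_i$ is the coordinate vector. As $\nabla H_1$ has nonnegative entries, $\|\nabla H\|\ge\max\{1,A\|\nabla H_1\|\}$. Since $s_i<2$,

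$$\langle\nabla H,s\rangle\ge-5A\|\nabla H_1\|-2\ge-7\|\nabla H\|.$$

This proves (15).

Now let $h=(\partial_iH\,\theta_i)_{i\le T}$, $t=\langle q,h\rangle/\|h\|$ and $\alpha=\sqrt{1-\|q\|^2}$. By (15), $\|h\|\ge1$ and $-1/2\le t\le\|q\|$. Lemma 8 gives

$$\nabla\mathcal H=\alpha(h-\langle q,h\rangle q)+q/2,\qquad u=\lambda q/\alpha.$$

Hence $\|\nabla\mathcal H\|$ is at least each of

$$
X:=\langle\nabla\mathcal H,q\rangle=\alpha^3t\|h\|+\tfrac12(1-\alpha^2),\qquad Y:=\frac{\langle\nabla\mathcal H,h\rangle}{\|h\|}=\alpha\|h\|(1-t^2)+\frac t2 ,
$$

and $\langle\nabla\mathcal H,u\rangle=\lambda X/\alpha$. There are three cases.

- If $t\ge0$, then $X\ge(1-\alpha^2)/2\ge0$ and $Y\ge\alpha^3$. One of these is at least $1/8$.
- If $t<0$ and $\alpha\|h\|<1/2$, then $\alpha<1/2$ and $X\ge-\frac1{16}+\frac38>\frac18$.
- If $t<0$ and $\alpha\|h\|\ge1/2$, then $Y\ge\frac34\alpha\|h\|-\frac14\ge\frac14\alpha\|h\|\ge\frac18$. Also $\lambda X/\alpha\ge-\frac12\lambda\alpha\|h\|\ge-2\lambda Y$.

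Both claims follow in each case. $\blacksquare$

### B. Proof of Lemma 3

*The outer function.* By Lemma 8, $\|D^js(u)\|\le C\lambda^{-j}$ for $j=1,2,3$. The two observations above then bound the norm and the Lipschitz constant of $\nabla F$ by $Cc_0(1+\gamma T)\le2Cc_0$. Also $|H|\le CT$. Choose $c_0$ so that the first two bounds are at most $1$ and $c_0|H|/16\le T$.

*The random term.* Write $N_\xi=\lambda^2\,\psi(\pi(u/\lambda),z/\lambda)$. By the second observation, $\psi$ has derivatives up to order three bounded by $C$ when its first argument lies in the unit ball. It vanishes when $\|z/\lambda\|^2\ge2$. Hence $\|\nabla^jN_\xi\|\le C\lambda^{2-j}$ for $j=1,2,3$. The same bounds hold for $\mathcal V$.

Let $M=\nabla^2V(u/\lambda)$. The second derivative of $N_\xi$ in a direction $(e,e')$ of the variables $(u,z)$ is

$$
D^2\psi[(Me,e'),(Me,e')]+\langle\nabla_q\psi,D^2\pi[e,e]\rangle .
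$$

By Lemma 8, its absolute value is at most $C(\langle e,Me\rangle+\|e'\|^2)$. On the support of $N_\xi$, we have $\nabla^2V(z/\lambda)\succeq3^{-3/2}I$. Therefore, everywhere,

$$-C'\nabla^2\mathcal V\preceq\nabla^2N_\xi\preceq C'\nabla^2\mathcal V$$

for an absolute constant $C'\ge1$.

Take $c_2\le1/10$ small and $c_1=c_2/C'$. The function $\mathcal K=c_2\mathcal V-c_1N_\xi$ then satisfies

$$
0\preceq\nabla^2\mathcal K\preceq2c_2I,\qquad\|\nabla\mathcal K\|\le\lambda,\qquad\|\nabla^3\mathcal K\|+c_2\|\nabla^3\mathcal V\|\le\tfrac12. \tag{16}
$$

*The coupling term.* We have $W_i^2-2w_iW_i=\gamma\,\ell(\rho/4,\sigma_i,w_i,z_i-\rho b_i)$, where

$$
\ell(t,\sigma,w,z')=\gamma\sigma^2\chi^2-2w\sigma\chi,\qquad\chi=\bar\phi\Big(\frac{w^2+\|z'\|^2}{\sigma^2+t^2}\Big),
$$

and $\chi=0$ if $\sigma=t=0$. The function $\ell$ is positively homogeneous of degree two.

On the unit sphere, $\ell$ vanishes near every point with $\sigma^2+t^2<1/3$. At the other points the denominator is at least $1/3$. Its first three derivatives on the sphere are therefore bounded by an absolute constant.

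By homogeneity, $\|\nabla^j\ell\|\le CR^{2-j}$ at an argument of norm $R$. At our arguments $R\ge\rho/4$, and $R\le\sqrt3(|\sigma_i|+\rho)$ on the support of $\ell$.

The $T$ copies of $\ell$ involve disjoint blocks of $(\sigma,w,z)$, and $\|\sigma\|\le\lambda$. The first three derivatives of their sum are thus bounded by

$$
C(\lambda+\rho\sqrt T)\le2C\lambda,\qquad C,\qquad C/\rho .
$$

Since $\|D^j\sigma(u)\|\le C\lambda^{1-j}$, the chain rule preserves the last two bounds, up to constants, in the variable $y$.

The second and third derivatives of $\sum_i\zeta_i^2$ are bounded by $C$, and $\rho\le\gamma\le1$. Consequently,

$$
\|\nabla^2_{yy}G_0-2\mu I\|+\|\nabla^2_{yy}(G-G_0)\|\le C\mu\gamma,\qquad\|\nabla^3G_0\|\le C\mu\gamma/\rho=C/C_0,
$$

where $C$ does not depend on $C_0$. Choose $C_0$ and $\gamma_0$ so that

$$
\|\nabla^3G_0\|\le\tfrac12,\qquad\tfrac32\mu I\preceq\nabla^2_{yy}G_0,\ \nabla^2_{yy}G\preceq\tfrac52\mu I. \tag{17}
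$$

Finally, choose $\kappa_0\ge38$ large enough for (5).

*The assumptions.* By (8), (16) and (17), every sample Hessian is $1$-Lipschitz, and

$$
\|\nabla^2_{yy}g\|\le\Lambda:=\tfrac52\mu+c_2\lambda^{-2}+2c_2\iota\le\tfrac12 .
$$

The variable $x$ enters only through $-\frac12\langle x,u\rangle$, so every sample gradient is $1$-Lipschitz. The variance of $\nabla_yg$ is at most $\mathbb E[\iota\|\nabla\mathcal K\|^2]\le1$.

Next, $\mathbb E\Lambda^2\le19\mu^2+15c_2^2\lambda^{-2}\le\nu\mu$ by (4). Together with the strong convexity of $G$, this gives Assumption 2. If $\lambda^2\ge\kappa$, then $\nabla^2_{yy}g\succeq(\frac32-c_2)\mu I\succeq\mu I$.

*The inner solution.* Take $u=\kappa x/4$, which minimizes $\mu\|u\|^2-\frac12\langle x,u\rangle$. Take $z_i=\rho\phi(2s_{i-1})b_i$. Then $\|z\|^2\le1025\rho^2\le1$, so $z_i=\rho\zeta_ib_i$.

If $z_i=\rho b_i$, take $w_i=\gamma\sigma_i$. The argument of $\bar\phi$ in $W_i$ is then at most $\gamma^2\le1$, so $w_i=W_i$. Otherwise take any solution of $w_i=W_i$. One exists because $W_i$ is bounded and continuous in $w_i$ and involves no other entry of $w$.

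Both sums of squares in (7) now vanish, so this point is $y^\star(x)$. In particular $\|y^\star(0)\|=\rho$, and (17) gives $\|\nabla_yG(0,0)\|\le1$.

If $\omega_i\ne0$, then $s_{i-1}>1$. In that case $z_i=\rho b_i$ and $w_i=\gamma\lambda s_i/16\in[-1,1]$. Substitution in (6) gives $Q(x)=c_0\gamma\mathcal H(\kappa x/4)$. The bound on the initial gap follows from $H(0)=0$, $V\ge V(0)$ and the choice of $c_0$. $\blacksquare$

### C. Proof of Lemma 4

Draw all secrets independently and uniformly. Put

$$n_0=\lfloor1/(4\delta^2)\rfloor\ge1/(8\delta^2),\qquad N=\lfloor n_0T\lambda^2/8\rfloor.$$

Since $\lambda/\delta=c_1\kappa^2/(2C_0\gamma)$, we can choose $c$ so that $cT\kappa^4\gamma^{-2}\le n_0T\lambda^2/32$. Markov's inequality then gives two bounds:

- The algorithm draws more than $N$ samples with probability at most $1/4$.
- More than $n_0T$ of the first $N$ samples have $\iota=1$ with probability at most $1/8$.

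Condition on the algorithm's random seed and on values $\iota_1,\dots,\iota_N$ with at most $n_0T$ ones. Split the $N$ samples into $T$ consecutive, possibly empty, phases with at most $n_0$ ones each.

*An auxiliary run.* In phase $i$, answer queries using (6) and (8) with $s_j$ and $\sigma_j$ replaced by $0$ for all $j\ge i$. These answers involve only the secrets $(\theta_j,b_j)_{j<i}$ and the sample components $(\iota,\iota\xi_1,\dots,\iota\xi_i)$. If the algorithm asks for more than $N$ samples, stop it and output $0$.

Call a query in phase $i$ *blind* if

$$
|s_j|<\tau\quad\text{and}\quad\|z_j-\rho b_j\|>\rho/2\qquad\text{for all }j\ge i .
$$

Near a blind query, $p_j=0$ and $\phi(2s_j)=0$ for $j\ge i$. Also $|\sigma_j|<\rho/4$, so the argument of $\bar\phi$ in $W_j$ exceeds $2$ and $W_j=0$.

The functions $f$ and $g$ depend on $s_j$ only through these three quantities. The true and auxiliary functions therefore agree near a blind query. By induction on the queries, if every auxiliary query is blind, the two runs coincide for the first $N$ samples.

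*The directions.* Consider an auxiliary query in phase $i$, and let $j\ge i$. The query is independent of $\theta_j$, and $\|q_j\|\le1$. Hoeffding's inequality gives

$$
\Pr(|s_j|\ge\tau)\le2e^{-k\tau^2/512}.
$$

The auxiliary output is independent of $\theta_T$, so the same bound holds for $s_T(\kappa\hat x/4)$.

*The keys.* The same query depends on $b_j$ only through at most $n_0$ copies of $\xi_j$. Let $P$ be the actual joint law. Let $P_0$ be the law in which these copies are instead uniform and independent of $b_j$.

The event $\mathcal E=\{\|z_j-\rho b_j\|\le\rho/2\}$ forces $z_j\ne0$ and $\langle z_j/\|z_j\|,b_j\rangle\ge\sqrt3/2$. Hoeffding's inequality gives $P_0(\mathcal E)\le e^{-3k/8}$.

Under $P_0$, the density $dP/dP_0$ is a product of at most $n_0k$ independent factors, each uniform on $\{1-\delta,1+\delta\}$. Its second moment is at most $(1+\delta^2)^{n_0k}\le e^{k/4}$. By the Cauchy–Schwarz inequality,

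$$
P(\mathcal E)\le\big(e^{k/4}e^{-3k/8}\big)^{1/2}=e^{-k/16}.
$$

*Conclusion.* Take a union bound over the at most $KN$ queries, the $T$ indices and the output. None of $K,N,T,\tau$ depends on $k$. For large $k$, with probability at least $7/8$, every auxiliary query is blind and the auxiliary output has $|s_T|<\tau$.

The true output therefore has $|s_T|<\tau$ with probability at least $1-\frac14-\frac18-\frac18=\frac12$. This probability is an average over the secrets, so some fixed instance attains it. $\blacksquare$
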